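# Globally optimal parameters of the triple-parameter modified SSOR method for singular saddle point problems with complex spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the globally optimal parameters of the triple-parameter modified SSOR (TMSSOR) method for singular saddle point problems. The matrices and parameters may be complex. We assume that the (1,1) block is nonsingular, that the preconditioned Schur complement has index one, and that the convex hull of its nonzero eigenvalues avoids the origin. The last two conditions are necessary for semi-convergence. The main step shows that Manteuffel's best ellipse problem is quasiconvex in the coefficients of the equation of the ellipse, with no restriction on the foci. Consequently the optimum is unique up to a redundant parameter, every semi-convergent local minimizer over complex parameters is global, and the optimal factor is given by a moment formula involving at most five eigenvalues. For real matrices, complex parameters bring no gain. We also determine the distance of the optimal factor from one explicitly, up to absolute constants.

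**Keywords** Singular saddle point problems · TMSSOR method · Semi-convergence · Optimal ellipse · Quasiconvexity

**Mathematics Subject Classification** 65F10 · 52A40 · 90C25

## 1 Introduction

This paper concerns consistent linear systems

$$
\mathcal A\mathcal X=\mathcal B,\qquad \mathcal A=\begin{pmatrix}A&B\\-B^*&0\end{pmatrix},\tag{1.1}
$$

where $A\in\mathbb C^{m\times m}$ is nonsingular, $B\in\mathbb C^{m\times n}$ and $0<\operatorname{rank}B<n\le m$. Such singular saddle point problems occur, for instance, in enclosed incompressible flow, and $A$ is complex when the flow is time-harmonic. Given a nonsingular preconditioner $Q\in\mathbb C^{n\times n}$, we write

$$
S=Q^{-1}B^*A^{-1}B,\qquad K=\sigma(S)\setminus\{0\},
$$

and suppose that $K$ is not empty. We identify $\mathbb C$ with $\mathbb R^2$ when convenient, and $M\succ0$ means that $M$ is symmetric positive definite.

For nonsingular problems, Golub et al. [4] studied SOR-like iterations, Bai et al. [2] introduced and optimized the generalized SOR (GSOR) method, and Wu et al. [18] gave a modified SSOR method. The TMSSOR method is due to Saberi Najafi and Edalatpanah [15].

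Singular problems were treated by Zheng et al. [19] and Zhou and Zhang [20], among others. Li and Zhang [10] gave conditions on the real parameters $\alpha,\beta,\omega$ under which TMSSOR is semi-convergent when $A$ is positive real. For symmetric positive definite $A$ and $Q$, they minimized the semi-convergence factor on the surface $\alpha=\omega(2-\omega)/(\beta+\omega-\beta\omega)\in(0,1)$. Their minimum [10, Theorem 4.1] is

$$
\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},\tag{1.2}
$$

where $\mu_{\min},\mu_{\max}$ are the extreme points of $K$. They left the global problem open.

The closest later work is that of Hadjidimos [6, 7]. For real nonsymmetric positive definite $A$, he obtained optimal parameters from Manteuffel's best ellipse algorithm [11, 12] and showed that several optimized block relaxation methods are equivalent. See [5, 8] for symmetric problems. Manteuffel's algorithm compares ellipses determined by pairs and triples of eigenvalues, and it considers only ellipses symmetric about the real axis. That restriction amounts to using real parameters. For the one-step Richardson iteration, where the ellipses are discs, complex parameters were treated by Opfer and Schober [14].

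Here we remove the symmetry restriction. Assume that $\operatorname{index}(S)=1$ and $0\notin\operatorname{conv}K$, without which no parameters give semi-convergence. Leave aside the trivial case in which $K$ is a single point. Theorems 4.1 and 4.2 then give the following results.

1. The minimum $\nu_*$ of the semi-convergence factor over complex $(\alpha,\beta,\omega)$ is attained at exactly one pair of effective parameters. Every semi-convergent local minimizer is global.
2. Whether a prescribed factor can be beaten is a convex feasibility problem in five real unknowns. By duality, $\nu_*$ is determined by the mean and covariance of a probability distribution on at most five eigenvalues.
3. For real matrices the optimum is attained at real parameters. Thus the value found by Manteuffel's algorithm cannot be lowered by complex parameters.
4. Up to absolute constants, $1-\nu_*$ equals $1/(\sqrt\kappa(1+\eta))$, where $\kappa$ and $\eta$ are explicit functions of $K$.

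For complex matrices the gain over real parameters can be unbounded, even if $Q$ is first multiplied by the best complex scalar (Example 5.1).

The reduction to GSOR is of the kind used in [7, 8], and the link between two-step methods and ellipses is classical [11–13]. Adding the equations of two enclosing ellipses is a known way to prove uniqueness for size functions of the semi-axes; see Weber and Schröcker [17]. Our duality argument is modelled on the one for the ellipse of least area [9, 16]. The convergence factor, however, also depends on the position and orientation of the ellipse. The new ingredient is Lemma 4.2, which expresses a bound on this factor as a convex condition. We have not found this condition, or the resulting solution for general complex spectra, in the literature.

Section 2 describes the method and its effective parameters. Section 3 characterizes semi-convergence. Section 4 solves the optimization problem, Sect. 5 gives two examples, and Sect. 6 concludes.

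## 2 The TMSSOR method and its effective parameters

As in [10, 15], write $\mathcal A=D-L-U$ with

$$
D=\begin{pmatrix}\beta A&0\\0&Q\end{pmatrix},\quad
L=\begin{pmatrix}0&0\\B^*&\alpha Q\end{pmatrix},\quad
U=\begin{pmatrix}(\beta-1)A&-B\\0&(1-\alpha)Q\end{pmatrix}.
$$

Call $(\alpha,\beta,\omega)\in\mathbb C^3$ *admissible* if

$$
\omega(2-\omega)\,\beta\,(\beta+\omega-\beta\omega)(1-\alpha\omega)(1-\omega+\alpha\omega)\ne0 .
$$

For such a triple the TMSSOR method is

$$
\mathcal X^{(k+1)}=\mathcal X^{(k)}+\omega(2-\omega)(D-\omega U)^{-1}D(D-\omega L)^{-1}\bigl(\mathcal B-\mathcal A\mathcal X^{(k)}\bigr),
$$

with iteration matrix

$$
T=(D-\omega U)^{-1}[(1-\omega)D+\omega L]\,(D-\omega L)^{-1}[(1-\omega)D+\omega U].
$$

We call the nonzero numbers

$$
d=\frac{\omega(2-\omega)}{\beta+\omega-\beta\omega},\qquad
e=\frac{\omega(2-\omega)}{(1-\alpha\omega)(1-\omega+\alpha\omega)}\tag{2.1}
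$$

the *effective parameters*, and put $\delta=1-d$ and $h=de$.

Every pair of nonzero numbers $(d,e)$ occurs. Solving (2.1), we find that the corresponding triples are

$$
\alpha=\frac12\pm\frac1{2\omega}\sqrt{(2-\omega)^2-\frac{4\omega(2-\omega)}e},\qquad
\beta=\frac{\omega(2-\omega-d)}{d(1-\omega)},\qquad \omega\notin\{0,1,2,2-d\}.\tag{2.2}
$$

If $d=1$, there are also the triples with $\omega=1$, any $\beta\neq0$, and $\alpha$ as in (2.2). If $d$ and $e$ are real, every sufficiently small $\omega>0$ gives a real triple.

Define

$$
X(\tau)=\begin{pmatrix}(1-\tau)I&-\tau A^{-1}B\\0&I\end{pmatrix},\qquad
Y(\tau)=\begin{pmatrix}I&0\\\tau Q^{-1}B^*&I\end{pmatrix},
$$

and let $\tau_1=\omega/\beta$ and $\tau_2=\omega/(\beta+\omega-\beta\omega)$. The forward sweep has matrix $Y(\frac{\omega}{1-\alpha\omega})X(\tau_1)$, and the backward sweep has matrix $X(\tau_2)Y(\frac{\omega}{1-\omega+\alpha\omega})$. The two arguments of $Y$ add up to $e$, and $X(\tau_1)X(\tau_2)=X(d)$. Hence

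$$
T=X(\tau_2)\,[Y(e)X(\tau_1)],\qquad [Y(e)X(\tau_1)]\,X(\tau_2)=Y(e)X(d)=:\widehat T .\tag{2.3}
$$

Here $\widehat T$ is the GSOR iteration matrix. By (2.3), $T$ and $\widehat T$ have the same characteristic polynomial, and the powers of one converge if and only if those of the other do.

## 3 The semi-convergence conditions

The method converges to a solution from every initial vector exactly when $T^k$ converges, and it is then called semi-convergent. By [3], this holds if and only if the eigenvalue $1$ of $T$ is semisimple and

$$
\nu(T)=\max\{|\lambda|:\lambda\in\sigma(T),\ \lambda\ne1\}<1 .
$$

The material of this section is essentially standard. We prove it in the generality needed later.

Let $R(\delta,h)$ be the largest modulus of a root of

$$
\lambda^2-(1+\delta-hz)\lambda+\delta=0\tag{3.1}
$$

as $z$ ranges over $K$. The product of the roots is $\delta$, so $|\delta|\le R(\delta,h)^2$.

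**Theorem 3.1** *For an admissible triple, the TMSSOR method is semi-convergent if and only if $\operatorname{index}(S)=1$ and $R(\delta,h)<1$. In that case $\nu(T)=R(\delta,h)$.*

*Proof* Since $\det Y(e)=1$,

$$
\det(\lambda I-\widehat T)=\det\begin{pmatrix}(\lambda-\delta)I&dA^{-1}B\\-\lambda eQ^{-1}B^*&(\lambda-1)I\end{pmatrix}
=(\lambda-\delta)^{m-n}\det\bigl((\lambda-1)(\lambda-\delta)I+\lambda hS\bigr).
$$

Each zero eigenvalue of the singular matrix $S$ contributes the roots $1$ and $\delta\ne1$. Each $z\in K$ contributes the roots of (3.1), and neither equals $1$ because $hz\neq0$. Therefore $\nu(T)=\max\{|\delta|,R\}$. As $|\delta|\le R^2$, this is less than $1$ exactly when $R<1$, and it then equals $R$.

The algebraic multiplicity of the eigenvalue $1$ of $\widehat T$ is that of the eigenvalue $0$ of $S$. Setting $\lambda=1$ in the block matrix shows that the fixed vectors of $\widehat T$ are $(-A^{-1}By,\,y)$ with $Sy=0$. Thus $1$ is semisimple if and only if $\operatorname{index}(S)=1$. □

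By an *ellipse* we mean a filled set

$$
E=\{c+P^{1/2}w:\ w\in\mathbb R^2,\ |w|\le1\},
$$

where $P\neq0$ is a real symmetric positive semidefinite $2\times2$ matrix. Its semi-axes $a_1\ge a_2\ge0$ are the eigenvalues of $P^{1/2}$. Its foci are $f_{1,2}=c\mp\sqrt{P_{11}-P_{22}+2\mathrm iP_{12}}$. We call $E$ *proper* if $a_2>0$; otherwise it is a segment.

If $0\notin E$, then $0\notin[f_1,f_2]$, so we can choose square roots with $\operatorname{Re}(\sqrt{f_2}/\sqrt{f_1})>0$. With this convention, put

$$
\delta(E)=\left(\frac{\sqrt{f_2}-\sqrt{f_1}}{\sqrt{f_2}+\sqrt{f_1}}\right)^2,\quad
h(E)=\frac4{(\sqrt{f_1}+\sqrt{f_2})^2},\quad
\rho(E)=\frac{2(a_1+a_2)}{|\sqrt{f_1}+\sqrt{f_2}|^2}.\tag{3.2}
$$

These quantities depend continuously on $(c,P)$.

**Lemma 3.1**

(a) *The map (3.2) is a bijection from the ellipses not containing $0$ onto the triples $(\delta,h,\rho)$ with $h\neq0$, $0<\rho<1$ and $|\delta|\le\rho^2$. Its inverse assigns the set $E(\delta,h,\rho)$ of all $z$ for which both roots of (3.1) have modulus at most $\rho$.*

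(b) *If $0\notin E$ and $\rho(E)=\exp(-g)$, then $c^T(P+tI)^{-1}c=1$ for*

$$
t=(a_1^2+a_2^2)\sinh^2g+a_1a_2\sinh2g.\tag{3.3}
$$

(c) *If $E\subsetneq E'$ and $0\notin E'$, then $\rho(E)<\rho(E')$.*

*Proof* For $\lambda\ne0$, Eq. (3.1) reads $z=(1+\delta-\lambda-\delta/\lambda)/h$. The circles $|\lambda|=\tau\ge\sqrt{|\delta|}$ are mapped onto the boundaries of an increasing family of confocal ellipses. Hence, for any $\rho>0$ with $\rho^2\geq|\delta|$, the set $E(\delta,h,\rho)$ is the ellipse with

$$
f_{1,2}=(1\mp\sqrt\delta)^2/h,\qquad a_{1,2}=(\rho\pm|\delta|/\rho)/|h|.\tag{3.4}
$$

For $|\delta|<1$, the formulas (3.2) and (3.4) are inverse to each other, since $a_1^2-a_2^2=|f_2-f_1|^2/4$. At $z=0$ the roots are $1$ and $\delta$, so $0\notin E$ means $\rho<1$. This proves (a).

The origin is the image of $\lambda=1$. It therefore lies on the boundary of the confocal ellipse with major semi-axis

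$$
(1+|\delta|)/|h|=a_1\cosh g+a_2\sinh g .
$$

That ellipse has matrix $P+tI$ with $t=(a_1\cosh g+a_2\sinh g)^2-a_1^2$, which proves (b).

For (c), let $\lambda_E(z)$ be the root of larger modulus of (3.1), with the parameters of $E$. Then $G_E=\log(|\lambda_E|/\rho(E))$, extended by zero on $E$, is the Green function of the exterior of $E$ with pole at infinity. The difference $G_E-G_{E'}$ is harmonic outside $E'$, including at infinity. Its boundary values are nonnegative and not all zero, so it is positive at $0$. Finally, $G_E(0)=-\log\rho(E)$. □

**Theorem 3.2** *Some admissible triple makes the TMSSOR method semi-convergent if and only if*

$$
\operatorname{index}(S)=1\qquad\text{and}\qquad0\notin\operatorname{conv}K.\tag{3.5}
$$

*Proof* The index condition comes from Theorem 3.1. If $R(\delta,h)<\rho<1$, then $K$ lies in the convex set $E(\delta,h,\rho)$, which avoids $0$. Conversely, if $0\notin\operatorname{conv}K$, some disc $E$ contains $K$ and avoids $0$. Then $R(\delta(E),h(E))\le\rho(E)<1$, and (2.2) supplies a triple. □

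*Remark 3.1* Condition (3.5) holds if $A+A^*$ and $Q$ are Hermitian positive definite, and hence in the setting of [10]. Indeed, $S$ is then similar to $Z=Q^{-1/2}B^*A^{-1}BQ^{-1/2}$, and $\operatorname{Re}y^*Zy>0$ unless $BQ^{-1/2}y=0$. It follows that $\ker Z=\ker Z^*$ and that $K$ lies in the open right half-plane.

## 4 The globally optimal iteration parameters

Throughout this section we assume (3.5) and write $\nu_*$ for the infimum of $\nu(T)$ over all admissible complex triples. If $K=\{\mu\}$, then $\nu_*=0$, attained exactly at $d=1$, $e=1/\mu$. From now on $K$ has at least two points, so that $R>0$.

Call an ellipse *feasible* if it contains $K$ and avoids $0$. A feasible $E$ gives parameters with $R\le\rho(E)$. Parameters with $R<1$ give the feasible ellipse $E(\delta,h,R)$. Hence

$$
\nu_*=\inf\{\rho(E):E\text{ feasible}\}.\tag{4.1}
$$

We describe proper ellipses by their equations. Let $\mathcal P$ be the six-dimensional space of real polynomials of degree at most two on $\mathbb R^2$. For $q\in\mathcal P$, let $M_q$ be the symmetric matrix of its quadratic part. For $g>0$ and a $2\times2$ matrix $M\succ0$, define

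$$
\varphi_g(M)=\left(\sinh^2g\;\operatorname{tr}M^{-1}+\frac{\sinh2g}{\sqrt{\det M}}\right)^{-1},\tag{4.2}
$$

and set

$$
\mathcal C_g=\{q\in\mathcal P:\ M_q\succ0,\ \ q(z)+\varphi_g(M_q)|z|^2\ge0\ \text{ for all }z\}.
$$

Let $\mathcal C_g^+$ be the subset on which the last inequality is strict for all $z$. Both sets are cones, because $\varphi_g$ is positively homogeneous of degree one. The set $\mathcal C_g^+$ is open, because the minimum of a strictly convex quadratic is continuous in its coefficients.

**Lemma 4.1** *For $M_1,M_2\succ0$ we have $\varphi_g(M_1+M_2)\ge\varphi_g(M_1)+\varphi_g(M_2)$, with equality only if $M_1$ and $M_2$ are proportional.*

*Proof* Put $\tau=\frac12\operatorname{tr}M$ and $\zeta=(\frac12(M_{11}-M_{22}),M_{12})$, so that $\det M=\tau^2-|\zeta|^2$. The function

$$
F_1(M)=1/\operatorname{tr}M^{-1}=\tau/2-|\zeta|^2/(2\tau)
$$

is concave and homogeneous, hence superadditive. By Minkowski's determinant inequality, $F_2(M)=\sqrt{\det M}$ is superadditive, with equality only for proportional matrices. Moreover,

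$$
\varphi_g(M)=\min_{0<\theta<1}\left(\frac{\theta^2F_1(M)}{\sinh^2g}+\frac{(1-\theta)^2F_2(M)}{\sinh2g}\right).
$$

Take the minimizing $\theta$ for $M_1+M_2$ and apply the two superadditivity inequalities. □

**Lemma 4.2** *Let $q\in\mathcal P$ satisfy $M_q\succ0$ and $\min q<0$, and let $E=\{q\le0\}$. Then $q\in\mathcal C_g$ if and only if $0\notin E$ and $\rho(E)\le\exp(-g)$. Likewise, $q\in\mathcal C_g^+$ if and only if $0\notin E$ and $\rho(E)<\exp(-g)$.*

*Proof* After multiplication by a positive number, $q(z)=(z-c)^TP^{-1}(z-c)-1$. Then $t(g):=1/\varphi_g(P^{-1})$ is the right-hand side of (3.3), and it increases strictly with $g$. Minimizing along each principal axis gives

$$
\min_z\left(q(z)+\frac{|z|^2}{t(g)}\right)=c^T(P+t(g)I)^{-1}c-1 .
$$

If $0\in E$, then $c^TP^{-1}c\le1$, and this minimum is negative. If $0\notin E$, the minimum decreases strictly with $g$, and by Lemma 3.1(b) it vanishes at $g=-\log\rho(E)$. □

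Since $K$ has at least two points, the hypothesis $\min q<0$ holds whenever $M_q\succ0$ and $q\le0$ on $K$.

**Lemma 4.3** *The cones $\mathcal C_g$ and $\mathcal C_g^+$ are convex. If $q_1,q_2\in\mathcal C_g$ are not proportional, then $q_1+q_2\in\mathcal C_g^+$.*

*Proof* Let $q_1,q_2\in\mathcal C_g$, and put $M_j=M_{q_j}$ and $p_j=q_j+\varphi_g(M_j)|z|^2\ge0$. By Lemma 4.1,

$$
q_1+q_2+\varphi_g(M_1+M_2)|z|^2=p_1+p_2+\varepsilon|z|^2
$$

with $\varepsilon\ge0$. This proves convexity of both cones.

Suppose that the right-hand side vanishes at $z_0$. Then

$$
p_j(z)=(z-z_0)^T(M_j+\varphi_g(M_j)I)(z-z_0),\qquad j=1,2.
$$

If $z_0\ne0$, then $\varepsilon=0$, so $M_1$ and $M_2$ are proportional. By homogeneity, $q_1$ and $q_2$ are proportional too. If $z_0=0$, then $q_j=z^TM_jz$, so $\min q_1=\min q_2=0$.

The last case is a true exception, and the second assertion of the lemma must be restricted accordingly: it holds provided that $q_1$ or $q_2$ takes a negative value. We use it only for equations of proper ellipses, which always do. □

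Next we introduce the dual objects. Let $\Pi$ be the set of probability distributions $\pi=(\pi_\mu)_{\mu\in K}$ that are not concentrated at one point. Write

$$
z_\pi=\sum_\mu\pi_\mu\mu,\qquad V_\pi=\sum_\mu\pi_\mu(\mu-z_\pi)(\mu-z_\pi)^T\in\mathbb R^{2\times2},
$$

and let $v_1\ge v_2\ge0$ be the eigenvalues of $V_\pi$. Then $z_\pi\neq0$ and $v_1>0$. Define

$$
\Psi_g(\pi)=\inf_{r>0}\Bigl(\frac{v_1}r+v_2r\Bigr)\Bigl(\bigl(r+\tfrac1r\bigr)\sinh^2g+\sinh2g\Bigr).\tag{4.3}
$$

**Lemma 4.4** *For $\pi\in\Pi$ and $V=V_\pi$,*

$$
\Psi_g(\pi)=\inf_{M\succ0}\frac{\operatorname{tr}(MV)}{\varphi_g(M)},\tag{4.4}
$$

$$
\sinh^2g\operatorname{tr}V\ \le\ \Psi_g(\pi)-2\sinh2g\,\sqrt{\det V}\ \le\ 2\sinh^2g\operatorname{tr}V.\tag{4.5}
$$

*The map $g\mapsto\Psi_g(\pi)$ is a continuous increasing bijection of $(0,\infty)$.*

*Proof* In (4.4) we may take $M$ with eigenvalues $1/r$ and $r$. The quotient is then a convex combination of the expression in (4.3) at $r$ and at $1/r$. It equals the first of these when $M=\operatorname{diag}(1/r,r)$ in an eigenbasis of $V$. This gives (4.4).

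For the lower bound in (4.5), expand (4.3) and use $v_1/r+v_2r\ge2\sqrt{v_1v_2}$. For the upper bound take $r=\sqrt{v_1/v_2}$, or let $r\to\infty$ if $v_2=0$.

Finally, $\Psi_g>0$, and $\Psi_{g'}/\Psi_g$ lies between $\sinh^2g'/\sinh^2g$ and $\sinh2g'/\sinh2g$. This gives the last assertion. □

Let $g(\pi)$ be the unique positive solution of $\Psi_g(\pi)=|z_\pi|^2$. We can now state the main result.

**Theorem 4.1** *Let $A$ and $Q$ be nonsingular, let (3.5) hold, and let $K$ have at least two points.*

(a) *Exactly one feasible ellipse $E_*$ minimizes $\rho$, and $\nu_*=\rho(E_*)$. If $f_1,f_2$ are its foci, an admissible triple is globally optimal if and only if*

$$
d=\frac{4\sqrt{f_1}\sqrt{f_2}}{(\sqrt{f_1}+\sqrt{f_2})^2},\qquad e=\frac1{\sqrt{f_1}\sqrt{f_2}}.\tag{4.6}
$$

(b) *Every local minimizer of $\nu(T)$ over the admissible complex triples at which $\nu(T)<1$ is a global minimizer.*

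(c) *For $g>0$, we have $\nu_*<\exp(-g)$ if and only if the convex system*

$$
M\succ0,\qquad M+\varphi_g(M)I-vv^T\succ0,\qquad \mu^TM\mu-2v^T\mu+1\le0\quad(\mu\in K)\tag{4.7}
$$

*has a solution $M=M^T\in\mathbb R^{2\times2}$, $v\in\mathbb R^2$.*

(d) *The optimal semi-convergence factor is*

$$
\nu_*=\max_{\pi\in\Pi}\exp(-g(\pi)),\tag{4.8}
$$

*and some maximizer is supported on at most five points.*

(e) *If $K=\overline K$, in particular if $A,B,Q$ are real, then the numbers (4.6) are real and $\nu_*$ is attained at real triples. Moreover, a local minimizer over the admissible real triples is global if it satisfies $\nu(T)<1$ and $(\alpha,\omega)\neq(\frac12,1)$.*

*Proof* (a) The function $R$ is continuous on $\mathbb C^2$. Choose $\rho_0\in(\nu_*,1)$. On the nonempty closed set $\{R\le\rho_0\}$ we have $|\delta|<1$ and $|1+\delta-h\mu|\le2$ for $\mu\in K$, so this set is compact. On it $h\ne0$, since otherwise $1$ would be a root of (3.1). Hence the infimum is attained, $0<\nu_*<1$, and an optimal ellipse exists. Put $g_*=-\log\nu_*$.

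If $K$ is collinear, the segment $\operatorname{conv}K$ is feasible and lies in every feasible ellipse. By Lemma 3.1(c) it is the only optimal one.

If $K$ is not collinear, every feasible ellipse is proper. Suppose that $\{q_1\le0\}$ and $\{q_2\le0\}$ are distinct optimal ellipses. Then $q_1$ and $q_2$ take negative values, are not proportional, and lie in $\mathcal C_{g_*}$ by Lemma 4.2. By Lemma 4.3, $q_1+q_2\in\mathcal C_{g_*}^+$. Since $q_1+q_2\le0$ on $K$, Lemma 4.2 gives a feasible ellipse with $\rho<\nu_*$, contradicting (4.1).

Thus $E_*$ is unique. A pair $(\delta,h)$ is optimal exactly when $E(\delta,h,\nu_*)=E_*$, and (3.2) turns this into (4.6).

(b) Consider a triple with $\nu_*<R=\exp(-g)<1$, and let $E_0=E(\delta,h,R)$. We construct feasible ellipses $E_\varepsilon\to E_0$ with $\rho(E_\varepsilon)<R$. When $E_0$ or $E_*$ is proper, write $E_0=\{q_0\le0\}$ or $E_*=\{q_*\le0\}$.

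- If $K$ is not collinear, take $E_\varepsilon=\{q_0+\varepsilon q_*\le0\}$. The polynomials $q_0,q_*\in\mathcal C_g$ define distinct proper ellipses, so Lemmas 4.2 and 4.3 apply.
- If $K$ lies on a line $\{\ell=0\}$, with $\ell$ affine, and $E_0$ is proper, take $E_\varepsilon=\{q_0+\varepsilon\ell^2\le0\}$.
- If $E_0$ is a segment, take $E_\varepsilon=(1-\varepsilon)E_0+\varepsilon E_*$.

In the last two cases $K\subset E_\varepsilon\subsetneq E_0$, so Lemma 3.1(c) applies. By continuity of (3.2), there are pairs $(d',e')$ arbitrarily close to $(d,e)$ with a smaller factor.

These pairs come from nearby triples. Indeed, $d$ is a nonconstant holomorphic function of $(\beta,\omega)$, hence an open map, so $d'$ is attained at some nearby $(\beta',\omega')$. The equation

$$
(1-\alpha'\omega')(1-\omega'+\alpha'\omega')=\omega'(2-\omega')/e'
$$

is quadratic in $\alpha'$, with leading coefficient close to $-\omega^2\neq0$. By continuity of roots it has a solution near $\alpha$. So the given triple is not a local minimizer.

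(c) If $E_*$ is a segment, replacing its matrix $P$ by $P+\varepsilon I$ gives proper feasible ellipses with $\rho\to\nu_*$. Thus the infimum (4.1) can be taken over proper ellipses. By Lemma 4.2,

$$
\nu_*<\exp(-g)\iff\text{some }q\in\mathcal C_g^+\text{ satisfies }q\le0\text{ on }K.\tag{4.9}
$$

Such a $q$ has $q(0)>0$, so we can normalize it to $q=z^TMz-2v^Tz+1$. Positivity of $q+\varphi_g(M)|z|^2$ means $v^T(M+\varphi_g(M)I)^{-1}v<1$, which is the second condition in (4.7). The solution set is an affine section of the convex cone $\mathcal C_g^+$, intersected with half-spaces, so it is convex.

(d) If $q\in\mathcal C_g$, $q\le0$ on $K$ and $\pi\in\Pi$, then

$$
0\ge\sum_\mu\pi_\mu q(\mu)=q(z_\pi)+\operatorname{tr}(M_qV_\pi)\ge\varphi_g(M_q)\bigl(\Psi_g(\pi)-|z_\pi|^2\bigr).\tag{4.10}
$$

Hence $g(\pi)\ge g$. By (4.9) this applies to every $g<g_*$, so $g(\pi)\ge g_*$ for all $\pi\in\Pi$.

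Again by (4.9), the nonempty open convex cone $\mathcal C_{g_*}^+$ is disjoint from the polyhedral cone $\{q:q\le0\text{ on }K\}$. Some linear functional is therefore positive on the first cone and nonpositive on the second. By Farkas' lemma it is, after scaling, $q\mapsto\sum_\mu\pi_\mu q(\mu)$ for a probability distribution $\pi$.

For $M\succ0$ and $\varepsilon>0$, apply this functional to

$$
(z-z_\pi)^T\bigl(M+\varphi_{g_*}(M)I\bigr)(z-z_\pi)-\varphi_{g_*}(M)|z|^2+\varepsilon\ \in\ \mathcal C_{g_*}^+ .
$$

Letting $\varepsilon\to0$, we obtain $\operatorname{tr}(MV_\pi)\ge\varphi_{g_*}(M)|z_\pi|^2>0$. Thus $\pi\in\Pi$, and (4.4) gives $\Psi_{g_*}(\pi)\ge|z_\pi|^2$. So $g(\pi)=g_*$, which proves (4.8).

Some nonzero element of $\mathcal P$ vanishes on the support of $\pi$. For collinear $K$ take $\ell$. Otherwise take $q_*$, since equality holds in (4.10) for $q=q_*$ and $g=g_*$. Consequently the vectors $(1,x,y,x^2,xy,y^2)$, for $x+\mathrm iy$ in the support, span a space of dimension at most five. By Carathéodory's theorem for cones, a distribution on at most five of these points has the same mass, mean and covariance as $\pi$.

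(e) Conjugating an ellipse preserves $\rho$ and conjugates $\delta$ and $h$. Uniqueness therefore gives $E_*=\overline{E_*}$. So the numbers (4.6) are real, and (2.2) provides real optimal triples.

For a real triple, $E_0$ and the ellipses $E_\varepsilon$ in (b) are symmetric about the real axis. The improving pairs $(d',e')$ are thus real. To realize them by nearby real triples, use

$$
1-d=\frac{(1-\omega)(\beta-\omega)}{\beta+\omega-\beta\omega},\qquad
\frac1e=\frac{2-\omega}{4\omega}-\frac{\omega}{2-\omega}\Bigl(\alpha-\frac12\Bigr)^2 .
$$

The real function $d(\beta,\omega)$ is open. For $\omega\ne1$ this follows from $\partial d/\partial\beta\ne0$. At a point with $\omega=1$, the function $1-d$ vanishes and takes both signs in every neighbourhood. If $\alpha\ne\frac12$, first attain $d'$ by changing $(\beta,\omega)$, and then attain $e'$ by changing $\alpha$. If $\alpha=\frac12$ and $\omega\ne1$, first attain $e'$ by changing $\omega$, and then attain $d'$ by changing $\beta$. □

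*Remark 4.1* If $K$ is not collinear, any maximizer $\pi$ in (4.8) gives $E_*$ explicitly. Equality in (4.10) shows that $z_\pi$ is the zero of the nonnegative quadratic $q_*+\varphi_{g_*}(M_{q_*})|z|^2$, and that $M_{q_*}$ attains the infimum (4.4). Then (4.3) also has a minimizer $r$. By Lemma 4.1 the minimizer in (4.4) is unique up to scaling, so $M_{q_*}$ is proportional to $\operatorname{diag}(1/r,r)$ in an orthonormal eigenbasis of $V_\pi$. If $\xi_1,\xi_2$ are the coordinates of $z-z_\pi$ in this basis, then

$$
E_*=\bigl\{z:\ (\cosh g_*+r^{-1}\sinh g_*)^2\xi_1^2+(\cosh g_*+r\sinh g_*)^2\xi_2^2\le|z|^2\bigr\}.
$$

*Remark 4.2* If $A$ and $Q$ are Hermitian positive definite, then $E_*=[\mu_{\min},\mu_{\max}]$ and $\nu_*$ equals (1.2). So the value in [10, Theorem 4.1] is globally optimal. For real parameters this special case already follows from (2.3) and the GSOR theory [2, 19].

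We finally find the quantity that replaces $\sqrt{\mu_{\max}/\mu_{\min}}$ for a general spectrum. Multiplying $K$ by a nonzero number does not change $\nu_*$, since the factor can be absorbed in $h$. We can therefore rotate $K$ so that

$$
\max_{\mu\in K}\arg\mu=-\min_{\mu\in K}\arg\mu=:\vartheta\in[0,\pi/2).\tag{4.11}
$$

Let $x_{\min}$ and $x_{\max}$ be the extreme real parts after this rotation, and put

$$
\kappa=\frac{x_{\max}}{x_{\min}},\qquad
\eta=\min_{k\in\mathbb R}\ \max_{x+\mathrm iy\in K}\frac{|y-kx|}{\sqrt{x_{\min}\,x}}.
$$

In the real setting of [10], no rotation is needed and $k=0$ is a minimizer.

**Theorem 4.2** *Under the assumptions of Theorem 4.1 and the normalization (4.11),*

$$
\frac1{5\sqrt\kappa\,(1+\eta)}\le1-\nu_*\le\frac{56}{\sqrt\kappa\,(1+\eta)}.
$$

*Proof* Scale $K$ so that $x_{\min}=1$. Write $s=\sinh g_*$ and $x_\pi=\operatorname{Re}z_\pi\ge1$.

*The lower bound.* Take a maximizer $\pi$ in (4.8), a minimizing $k$, and $u=y-kx$. On $K$ we have $|u|\le\eta\sqrt x\le\eta x$. At the points with arguments $\pm\vartheta$ this gives $|\pm\tan\vartheta-k|\le\eta$, so $|k|\le\eta$. With respect to $\pi$,

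$$
\operatorname{Var}x\le(\kappa-x_\pi)(x_\pi-1)\le\kappa x_\pi^2/4,\qquad \operatorname{Var}u\le\eta^2x_\pi\le\eta^2x_\pi^2 .
$$

Since $y=u+kx$, it follows that

$$
\operatorname{tr}V_\pi\le\tfrac14\kappa(1+9\eta^2)x_\pi^2,\qquad
\sqrt{\det V_\pi}\le\sqrt{\operatorname{Var}x\operatorname{Var}u}\le\tfrac12\sqrt\kappa\,\eta\,x_\pi^2 .
$$

Insert these bounds in (4.5) and use $x_\pi^2\le|z_\pi|^2=\Psi_{g_*}(\pi)$. With $\gamma=\coth g_*$, division by $s^2x_\pi^2$ gives

$$
\gamma^2-1\le\tfrac12\kappa(1+9\eta^2)+2\sqrt\kappa\,\eta\gamma .
$$

Hence $\gamma\le\sqrt\kappa\bigl(\eta+\sqrt{(3+11\eta^2)/2}\bigr)\le4\sqrt\kappa(1+\eta)$. The lower bound follows from

$$
\frac1{1-\nu_*}=\frac{1+\nu_*}{1+\nu_*^2}\,\gamma\le\frac54\gamma .
$$

*The upper bound.* We first show that

$$
\Psi_{g_*}(\pi)\le4x_\pi^2\qquad\text{for all }\pi\in\Pi.\tag{4.12}
$$

Let $E=\{q\le0\}$ be proper and feasible, with $\rho(E)=\exp(-g)$, and put $\varphi=\varphi_g(M_q)$. By Lemma 4.2, $q+\varphi|z|^2$ has minimum zero, at some point $z_0$. Since $q(0)>0$, we have $z_0\ne0$. Let $w=z_0/|z_0|$.

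The strictly convex function $q+\varphi(w^Tz)^2$ also has zero value and zero gradient at $z_0$, so it is positive elsewhere. Hence $E$ misses the line $w^Tz=0$. As $z_0\in E$, the form $w^Tz$ is positive on $E$, and therefore on the sector $|\arg z|\le\vartheta$, $z\neq0$. This sector contains $z_\pi$ and $\overline{z_\pi}$, so

$$
0<w^Tz_\pi\le w^T(z_\pi+\overline{z_\pi})\le2x_\pi .
$$

As in (4.10), $\operatorname{tr}(M_qV_\pi)\le-q(z_\pi)\le\varphi(w^Tz_\pi)^2\le4\varphi x_\pi^2$. Letting $\rho(E)\to\nu_*$ proves (4.12).

By (4.5) and (4.12), $s^2\operatorname{tr}V_\pi\le4x_\pi^2$ and $s\sqrt{\det V_\pi}\le x_\pi^2$. Apply the first inequality to two points $\mu,\mu'\in K$ with real parts $x,x'$ and weights proportional to $1/x,1/x'$. This gives

$$
s|\mu-\mu'|\le4\sqrt{xx'}.\tag{4.13}
$$

*Case 1: $\kappa<2$.* Applying (4.13) to the points with arguments $\pm\vartheta$ gives $\tan\vartheta\le2/s$. The choice $k=0$ gives $\eta\le\sqrt\kappa\tan\vartheta$. Thus $\sqrt\kappa(1+\eta)\le\sqrt2+4/s$.

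*Case 2: $\kappa\ge2$.* Choose $\mu_1=1+\mathrm iy_1$ and $\mu_2=\kappa+\mathrm iy_2$ in $K$. From (4.13) and $\kappa-1\ge\kappa/2$,

$$
\sqrt\kappa\le8/s,\qquad|y_1-y_2|\le4\sqrt\kappa/s.\tag{4.14}
$$

For any other $\mu=x+\mathrm iy\in K$, let $H$ be its vertical distance from the line through $\mu_1$ and $\mu_2$. Give $\mu_1,\mu_2,\mu$ the weights $(2,1/\kappa,1/x)/W$, where $W=2+1/\kappa+1/x$. Then $x_\pi=4/W$. For a distribution on three points, $\det V_\pi$ is the product of the weights times the square of twice the area of the triangle. So

$$
\det V_\pi=\frac{2(\kappa-1)^2H^2}{\kappa xW^3}.
$$

Now $s\sqrt{\det V_\pi}\le x_\pi^2$ and $W\ge2$ give $s(\kappa-1)H\le8\sqrt{\kappa x}$. Therefore

$$
H\le\Delta\sqrt x,\qquad \Delta=\frac{16}{s\sqrt\kappa}.
$$

Take $k=y_2/\kappa$ and $u_1=y_1-k$. After conjugating $K$ if necessary, $u_1\ge0$. On the segment $[\mu_1,\mu_2]$ the function $y-kx$ takes values in $[0,u_1]$. Hence

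$$
-\Delta\sqrt x\le y-kx\le u_1+\Delta\sqrt x\qquad\text{on }K,
$$

and in particular $\eta\le u_1+\Delta$. The left inequality gives $-\tan\vartheta\ge k-\Delta$, while $\tan\vartheta\ge y_1=k+u_1$. Adding these, we get $k\le(\Delta-u_1)/2$, and so

$$
y_1-y_2=u_1-k(\kappa-1)\ge(u_1-\Delta)(\kappa-1)/2 .
$$

With (4.14) this yields $u_1\le2\Delta$. Thus $\eta\le3\Delta$ and $\sqrt\kappa(1+\eta)\le56/s$.

In both cases the upper bound follows from $1/s=2\nu_*/(1-\nu_*^2)\le1/(1-\nu_*)$. □

*Remark 4.3* Along a family of problems, $1-\nu_*$ keeps the order $\kappa^{-1/2}$ of (1.2) if and only if $\eta$ stays bounded. In the real setting of [10], this means that the eigenvalues stay in a parabola $(\operatorname{Im}\mu)^2\le C\,x_{\min}\operatorname{Re}\mu$ with $C$ fixed. Azizian et al. [1] studied the corresponding loss of acceleration for spectra enclosed in a prescribed ellipse symmetric about the real axis.

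## 5 Examples

Both examples are analytic and involve no floating-point computation. Any set $K=\{\mu_1,\dots,\mu_p\}$ in the open right half-plane arises from

$$
A=\operatorname{diag}(\mu_1^{-1},\dots,\mu_p^{-1},1),\qquad B=\operatorname{diag}(1,\dots,1,0),\qquad Q=I,
$$

and $A+A^*$ is then positive definite.

*Example 5.1* (Real parameters can lose the square root.) Let $K=\{1-\mathrm i,\ 1+\mathrm i,\ N(1+\mathrm i)\}$ with $N>1$. Then (4.11) holds and $\kappa=N$. The choice $k=1$ shows that $\eta\le2$. By Theorem 4.2,

$$
\nu_*\le1-\frac1{15\sqrt N}.
$$

Now require $d$ to be real, but allow any complex $e$. This covers all real triples, applied after multiplying $Q$ by any nonzero complex number. Put $K'=hK$. Since $\delta$ is real, $R(\delta,h)$ for $K$ equals $R(\delta,1)$ for $K'\cup\overline{K'}$.

If this value is less than $1$, the associated ellipse is symmetric about the real axis, has centre $1+\delta>0$ and avoids $0$. It therefore lies in the open right half-plane. Write $h(1-\mathrm i)=x_1+\mathrm iy_1$ and $hN(1+\mathrm i)=x_2+\mathrm iy_2$, so that $y_2=Nx_1$. For the symmetric set $K'\cup\overline{K'}$,

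$$
\sqrt\kappa\,\eta\ge\sqrt{\frac{x_{\max}}{x_{\min}}}\,\frac{y_2}{\sqrt{x_{\min}x_2}}\ge\frac{y_2}{x_1}=N .
$$

Theorem 4.2 applied to this set gives $\nu(T)\ge1-56/N$. As $N\to\infty$, the optimal asymptotic rate $-\log\nu_*$ thus exceeds the best rate with real $d$ by a factor of order at least $\sqrt N$.

*Example 5.2* (Five eigenvalues can be necessary.) Let $\theta_0,\dots,\theta_4$ be the arguments of the fifth roots of unity $w_0,\dots,w_4$, and let $K=\{1-w_j/3\}$. The disc $|z-1|\le1/3$ is feasible, with $d=e=1$ and $\rho=1/3$. The weights

$$
\pi_j=\tfrac15\bigl(1+\tfrac23\cos\theta_j+\tfrac29\cos2\theta_j\bigr)
$$

are positive and satisfy

$$
\sum_j\pi_j=1,\qquad\sum_j\pi_jw_j=\tfrac13,\qquad\sum_j\pi_jw_j^2=\tfrac19.\tag{5.1}
$$

Hence $z_\pi=8/9$ and $v_1=v_2=4/81$. For $g=\log3$ we get $\Psi_g(\pi)=64/81=|z_\pi|^2$. By (4.8), $\nu_*=1/3$ and the disc is optimal.

By Remark 4.1, every maximizer in (4.8) has the same mean $8/9$ and has $r=1$ as minimizer in (4.3). Differentiating at $r=1$ shows that $v_1=v_2$. These conditions imply (5.1), which determines the five real weights by Fourier inversion. So the maximizer is unique, and the number five in Theorem 4.1(d) cannot be lowered.

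## 6 Conclusion

We have determined the global optimum of the TMSSOR method, over real or complex parameters, for singular saddle point problems with nonsingular $A$ and $Q$ that satisfy the necessary condition (3.5). The results rest on the convexity of the cones $\mathcal C_g$. They use the method only through Eq. (3.1), so uniqueness of the optimal pair $(\delta,h)$, the convex test and the formulas for $\nu_*$ also hold for GSOR and for the stationary two-step Richardson iteration. The constants in Theorem 4.2 have not been optimized. The analysis concerns asymptotic factors with exact solves for $A$ and $Q$, and does not cover inexact solves or the transient effects of nonnormality.
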